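# On the number of solutions of a system of nonlinear matrix equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the complex solutions of a generic system of $m$ polynomial equations in $m$ unknown $n\times n$ matrices, with all coefficients on the left. When all monomials of degree at most two occur, we obtain an exact formula for every $m$ and $n$. When all monomials of degree at most $d$ occur, with $d\ge2$ and $n$ fixed, we prove that the count is asymptotic to the Bézout bound $d^{mn^2}$ as $m\to\infty$. For two quadratic equations without mixed products, we express the count by Littlewood–Richardson coefficients. We also show that the generic system $A_1X^2+B_1Y+C_1=0$, $A_2Y^2+B_2X+C_2=0$ has $\exp(\Theta(n^2))$ solutions, whereas one generic quadratic matrix equation has fewer than $4^n$.

## 1. Introduction

We study the system of matrix equations

$$\sum_{w\in\mathcal W}A_{i,w}\,w(X_1,\dots,X_m)=0,\qquad i=1,\dots,m. \tag{1.1}$$

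All matrices are complex and $n\times n$, and $\mathcal W$ is a finite set of noncommutative monomials containing $1,X_1,\dots,X_m$. An example is the system

$$A_1X^2+B_1Y+C_1=0,\qquad A_2Y^2+B_2X+C_2=0, \tag{1.2}$$

whose minimal positive solution Kim, Seo and Kim [16] computed by Newton's method. They introduced it as a generalization of

$$AX^2+BX+C=0. \tag{1.3}$$

The general quadratic case of (1.1) describes the termination probabilities of a probabilistic pushdown automaton with $n$ states and $m$ stack symbols [10].

The theory of (1.3) rests on a description of all its solutions by eigenvectors [13]. A generic equation of degree $d$ in one unknown has $\binom{dn}{n}$ solutions, a count which goes back to Sylvester; see [3]. At the other extreme, $n=1$, Bézout's theorem gives $d^m$. We know of no earlier count for $m,n\ge2$.

The theorems of Kushnirenko and Bernstein [2, 18] give only bounds here, because the scalar equations in (1.1) share coefficients. The extension to vector-valued equations in [14] requires invariance under scaling of the individual unknowns, which fails for (1.1). The closest results count subrepresentations of a general quiver representation [7, 8]. Linearizing (1.1) produces a special representation, however, and those counts then include solutions at infinity.

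We use the following notation for the number of solutions of a generic system.

- $N_d(m,n)$ is the number for (1.1) when $\mathcal W$ consists of all monomials of degree at most $d$.
- $L(n)$ is the number for (1.1) when $m=2$ and $\mathcal W=\{1,X,Y,X^2,Y^2\}$.
- $E(n)$ is the number for (1.2).

In Section 2, we determine $N_2(m,n)$ for all $m$ and $n$. The answer is a weighted polytope integral, as in Kazarnovskii's theorem for reductive groups [15]. In Section 3, we show that $N_d(m,n)\sim d^{mn^2}$ as $m\to\infty$, for fixed $n$ and $d\ge2$. In Section 4, we determine $L(n)$ and the order of $\log E(n)$. Section 5 contains numerical values.

Throughout, $D=mn^2$, $M_n=\mathbb C^{n\times n}$ and $\Delta(t)=\prod_{i<j}(t_i-t_j)$. We write $\mathcal S$ for the tautological bundle on a Grassmannian $\operatorname{Gr}(n,r)$, $s_\lambda$ for a Schur function, and $c^\nu_{\lambda\mu}$ for a Littlewood–Richardson coefficient. The partition with $p$ parts equal to $n$ is $(n^p)$. For Schubert calculus and symmetric functions we refer to [11, 19].

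## 2. A formula for quadratic systems

We first express the count as a Chern number, and then move its calculation to a toric variety. The passage to a torus is in the spirit of [20].

**Definition 2.1.** A solution of a square polynomial system is *nonsingular* if the Jacobian is invertible there. If a torus acts on a vector space $R$ with nonzero weights, the *equivariant multiplicity* $\varepsilon(V)$ of an invariant subvariety $V$ is its equivariant class divided by the product of the weights of $R$.

**Theorem 2.2.** ([17]) *Let $V$ be a variety with a morphism to a Grassmannian, and let $\Omega$ be a subvariety of the Grassmannian of codimension $\dim V$. A generic translate of $\Omega$ meets $V$ transversally in finitely many points, all lying in any prescribed dense open subset of $V$.*

**Theorem 2.3.** ([1, 4, 9]) *The following hold in equivariant cohomology.*

1. *If $Y$ is smooth with finitely many fixed points and $Y\to V$ is proper, birational and equivariant, then $\varepsilon(V)=\sum_y 1/e_y$. Here $e_y$ is the product of the tangent weights at the fixed point $y$.*
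2. *On a Grassmann bundle $\operatorname{Gr}(n,\mathcal E)$, let $\beta_k$ and $\epsilon_r$ be the Chern roots of $\mathcal S^*$ and $\mathcal E^*$. The push-forward of a symmetric polynomial $f(\beta)$ is the integral over large circles*
$$\frac{(-1)^{n(n-1)/2}}{n!\,(2\pi i)^n}\oint\frac{f(\beta)\Delta(\beta)^2}{\prod_{k,r}(\beta_k-\epsilon_r)}\,d\beta .$$
3. *Let a line bundle $\mathcal L$ on a complete toric variety be generated by monomials $x^\xi$ with Newton polytope $\Pi$. Suppose that each $x^\xi$ is an invariant section of class $c_1(\mathcal L)-\ell(\xi)$, where $\ell$ is affine. Then $\int e^{c_1(\mathcal L)}=\int_\Pi e^{\ell(\xi)}d\xi$.*

Let $M(X)$ be the block column formed by the matrices $w(X)$, $w\in\mathcal W$, so that (1.1) reads $AM(X)=0$. Taking the column space of $M(X)$ embeds $\mathbb C^D$ in a Grassmannian. Let $\mathcal V$ be the closure of the image.

**Lemma 2.4.** *Consider a linear family of square polynomial systems whose constant terms are free parameters.*

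1. *A generic member has finitely many solutions, all nonsingular. No member has more nonsingular solutions.*
2. *A given nonzero polynomial in the unknowns and the nonconstant coefficients vanishes at no solution of a generic member.*
3. *For (1.1), the generic number of solutions is $\int_{\mathcal V}c_n(\mathcal S^*)^{mn}$.*

*Proof.* Solving for the constant terms shows that the pairs (system, solution) form an affine space of the same dimension as the family. Generic smoothness, a dimension count and the implicit function theorem give (1) and (2). For (3), apply Theorem 2.2 to $\Omega=\operatorname{Gr}(n,\ker A)$, whose class is $c_n(\mathcal S^*)^{mn}$. ∎

For the rest of this section, $\mathcal W$ consists of all monomials of degree at most two. Let $R$ be the space of tuples $(Z,Z',P_1,\dots,P_m,P_1',\dots,P_m')$ of $n\times n$ matrices, and consider the equations

$$ZP_l'=P_lZ',\qquad l=1,\dots,m. \tag{2.1}$$

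Let $\Gamma$ be the closure of the set of solutions with $Z,Z'$ invertible. Let $\Gamma_0$ be the closure of the set of solutions with $Z,Z'$ invertible and diagonal.

The group $GL_n^4$ preserves $\Gamma$, acting by

$$(Z,Z',P_l,P_l')\mapsto(g_1Zg_2^{-1},\ g_3Z'g_4^{-1},\ g_1P_lg_3^{-1},\ g_2P_l'g_4^{-1}).$$

Its diagonal torus preserves $\Gamma_0$. We name the characters so that the $(i,k)$ entries of $Z,Z',P_l,P_l'$ have the respective weights

$$\beta_k-\alpha_i,\qquad\gamma_k-\beta_i',\qquad\beta_k'-\alpha_i,\qquad\gamma_k-\beta_i.$$

We write $\operatorname{Alt}_\alpha$ for the signed sum over the permutations of $\alpha$.

**Lemma 2.5.** *We have*

$$\Delta(\alpha)\Delta(\beta)\Delta(\beta')\Delta(\gamma)\,\varepsilon(\Gamma)=\operatorname{Alt}_\alpha\operatorname{Alt}_\gamma\,\varepsilon(\Gamma_0).$$

*Proof.* Let $H=GL_n\times GL_n$ be the group of pairs $(Z,Z')$, with diagonal torus $T$. Divide the orthant $\mathbb R^{2n}_{\ge0}$ of cocharacters into the cones

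$$0\le v_{\pi(1)}\le\dots\le v_{\pi(2n)},\qquad\pi\in S_{2n}.$$

This fan is regular and Weyl invariant, and each cone lies in a Weyl chamber. It therefore defines a smooth toroidal embedding $\overline H$, with the following properties [5], [6, §6.2].

- The closure $\overline T$ of $T$ is the toric variety of the fan.
- Each maximal cone $C$ gives an open chart $U^-\times\overline T_C\times U^+$, where $U^\pm$ are the opposite unipotent groups of its chamber. The translates of these charts cover $\overline H$.
- The torus-fixed points of $\overline H$ are the $S_n^4$-translates of the fixed points $y_C\in\overline T_C$. Each arises exactly once from some $y_C$ by permuting $\alpha$ and $\gamma$.

The inclusion $H\subset M_n^2$ extends to $\overline H$, as the charts show. The extension is proper by the Smith normal form over $\mathbb C[[t]]$ and the valuative criterion.

Over $H$, the pairs $(P,P')$ with $ZP'=PZ'$ form a subbundle $\mathcal H$ of the trivial bundle with fibre $M_n^2$. Over $T$, it is the direct sum of the lines $z_iP'_{ij}=P_{ij}z_j'$. On each $\overline T_C$, one of $z_i/z_j'$ and $z_j'/z_i$ is regular, so these lines extend. By equivariance and the charts, $\mathcal H$ extends to a subbundle over $\overline H$.

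The total space of $\mathcal H^{\oplus m}$ maps properly and birationally onto $\Gamma$. Its restriction to $\overline T$ maps properly and birationally onto $\Gamma_0$. We apply Theorem 2.3(1) to both maps.

At $y_C$, the two denominators differ by the weights of $U^-\times U^+$. For each pair $\{i,k\}$, suitably ordered, the first factor of $H$ contributes $(\alpha_i-\alpha_k)(\beta_k-\beta_i)$. The second factor contributes in the same way, so the product of all these weights is $\Delta(\alpha)\Delta(\beta)\Delta(\beta')\Delta(\gamma)$. Summing over $C$ and over the permutations of $\alpha$ and $\gamma$ proves the lemma. ∎

Let $e_{l,ik}$ be the basis vector of $\mathbb R^D$ corresponding to the unknown $(X_l)_{ik}$. The Newton polytope of the $j$-th column of (1.1) is

$$\Pi_j=\operatorname{conv}\{0,\ e_{l,kj},\ e_{l,ik}+e_{l',kj}\ :\ 1\le i,k\le n,\ 1\le l,l'\le m\}.$$

For $t\in\mathbb R^n_{\ge0}$, put

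$$\Pi(t)=\sum_jt_j\Pi_j,\qquad \tau_i(t,\xi)=t_i+\sum_{l,k}(\xi_{l,ik}-\xi_{l,ki}),\qquad J(t)=\int_{\Pi(t)}\Delta(\tau(t,\xi))\,d\xi .$$

**Theorem 2.6.** *For all $m,n\ge1$, the function $J$ is a polynomial, and*

$$N_2(m,n)=\prod_{k=0}^{n-1}\frac{(mn+k)!}{k!}\cdot\big[t_1^{mn+n-1}t_2^{mn+n-2}\cdots t_n^{mn}\big]J(t),$$

*where the brackets denote a coefficient.*

*Proof.* Set $g_2=g_3$, so that $\beta'=\beta$, and write $P_0=Z$, $P_0'=Z'$. Consider the open subset of $R$ where the block columns $(P_l)_{l\ge0}$ and $(P_l')_{l\ge0}$ both have rank $n$. Its quotient by the action of $(g_2,g_4)$ is the tower of Grassmann bundles

$$\mathcal S_1\subset(\mathbb C^n)^{m+1},\qquad\mathcal S_2\subset\mathcal S_1^{\,m+1}.$$

Here $\mathcal S_2$ is the column space of $(P_kP_l')_{k,l\ge0}$, and $\beta,\gamma$ are the Chern roots of $\mathcal S_1^*,\mathcal S_2^*$.

On a dense open subset of the image of $\Gamma$, we can normalize $Z=Z'=I$. Then (2.1) says $P_l=P_l'$, and $\mathcal S_2$ is the column space of $M(P_1,\dots,P_m)$ with its linear blocks repeated. Hence the image of $\Gamma$ in the tower maps birationally onto $\mathcal V$, and $\mathcal S$ pulls back to $\mathcal S_2$.

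For $|\alpha_i|<1$, define

$$\langle F\rangle=(2\pi i)^{-2n}\oint_{|\beta_k|=1}\oint_{|\gamma_j|=2}F\cdot(\gamma_1\cdots\gamma_n)^{mn}\,d\gamma\,d\beta .$$

Lemma 2.4(3) and two applications of Theorem 2.3(2) give

$$N_2(m,n)=n!^{-2}\,\langle\Delta(\beta)^2\Delta(\gamma)^2\varepsilon(\Gamma)\rangle .$$

We now substitute Lemma 2.5. The contours are symmetric, and $\varepsilon(\Gamma_0)$ is invariant under simultaneous permutations of $\alpha,\beta,\gamma$. All $n!^2$ signed terms therefore have the same integral, and

$$\Delta(\alpha)N_2(m,n)=\langle\Delta(\gamma)\varepsilon(\Gamma_0)\rangle. \tag{2.2}$$

Next consider the open subset of $R$ where the two block columns have no zero column. Its quotient by the diagonal pairs $(g_2,g_4)$ is a tower of projective bundles. Let $\mathcal Y$ be the image of $\Gamma_0$ in this tower. By Theorem 2.3(2) for projective bundles, (2.2) becomes

$$\Delta(\alpha)N_2(m,n)=\int_{\mathcal Y}\Delta(\gamma)(\gamma_1\cdots\gamma_n)^{mn}, \tag{2.3}$$

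where the integral is equivariant in $\alpha$.

The variety $\mathcal Y$ is a toric compactification of $\mathbb C^D$, because $\Gamma_0$ is preserved when $(P_l)_{ik}$ and $(P_l')_{ik}$ are multiplied by the same scalar. The line bundle of class $\gamma_j$ is generated by the products $(P_k)_{ih}(P_l')_{hj}$. On $\mathbb C^D$, the nonzero ones are exactly the monomials defining $\Pi_j$.

Such a product has class $\gamma_j-\alpha_i$, and its exponent $\xi$ satisfies $\tau(e_j,\xi)=e_i$. Theorem 2.3(3) gives

$$\int_{\mathcal Y}e^{\sum t_j\gamma_j}=\int_{\Pi(t)}e^{\sum\alpha_i\tau_i(t,\xi)}\,d\xi \tag{2.4}$$

for integral $t\ge0$. In each degree in $\alpha$, this extends to all $t\ge0$ by homogeneity and continuity. Applying $\Delta(\partial_\alpha)$ at $\alpha=0$ shows that $J$ is a polynomial. It is antisymmetric by its definition.

Finally, apply $\Delta(\partial_\alpha)\Delta(\partial_t)(\partial_{t_1}\cdots\partial_{t_n})^{mn}$ to (2.4) at $\alpha=t=0$. By (2.3), the left side gives $N_2(m,n)\,n!\prod_{k<n}k!$. The right side gives $n!\prod_{k<n}(mn+k)!$ times the stated coefficient. ∎

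**Remark 2.7.** The polytope $\Pi(t)$ consists of the $\xi\ge0$ such that

$$\sum_l\sum_{i\in I,\,j\in I'}\xi_{l,ij}\le\sum_{i\in I}\tau_i+\sum_{j\in I'}t_j\qquad\text{for all } I,I'\subset\{1,\dots,n\}. \tag{2.5}$$

To see this, regard a generator of $\Pi_j$ as a two-step walk ending at $j$, in which a step may be idle. By flow decomposition, $\xi\in\Pi(t)$ exactly when $\xi=\eta+\zeta$ with $\eta,\zeta\ge0$, where $\eta$ has row sums at most $\tau_i$ and $\zeta$ has column sums at most $t_j$. The max-flow min-cut theorem then gives (2.5).

## 3. Systems of arbitrary degree

In this section, $\mathcal W$ consists of all monomials of degree at most $d$, where $d\ge2$. We estimate the Plücker degree of $\mathcal V$ and extract $N_d(m,n)$ from it. The symbols $c_n,C_n$ denote positive constants depending only on $n$.

Put $q=n^2$ and suppose that $m\ge q$. Let $x$ be the $m\times q$ matrix with rows $\operatorname{vec}(X_l)^T$. Let $\sigma_1\ge\dots\ge\sigma_q$ be its singular values and $g$ their geometric mean. Set

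$$\Psi(X)=\det(M(X)^*M(X))^{1/2}\ge1,\qquad\theta=\frac1{2n^2d}.$$

**Lemma 3.1.** *We have $(g^{1-\theta}\sigma_1^\theta)^{nd}\le n^n\Psi(X)$.*

*Proof.* We may assume that $g>0$, so that the $X_l$ span $M_n$. As in operator scaling [12], put

$$Y_0=I,\qquad Y_k=\sum_lX_l^*Y_{k-1}X_l,\qquad X_l^{(k)}=Y_{k-1}^{1/2}X_lY_k^{-1/2}.$$

Let $x^{(k)}$ be the $m\times q$ matrix of the tuple $X^{(k)}$. Let $g_k$ be the geometric mean of its singular values and $\kappa_k$ its condition number. Since $\|x^{(k)}\|_F^2=n$,

$$g_k\le1,\qquad\kappa_k\le(\sqrt n/g_k)^q.$$

The determinant formula for Kronecker products gives $g_k=g\,(\det Y_{k-1}/\det Y_k)^{1/(2n)}$. Since $M^*M\succeq Y_d$, we get

$$\Psi\ge(\det Y_d)^{1/2}=g^{nd}(g_1\cdots g_d)^{-n}\ge g^{nd}(g_1g_2)^{-n}. \tag{3.1}$$

Now $X_l^{(2)}=Y_1^{1/2}X_l^{(1)}(Y_1^{1/2}Y_2^{-1/2})$. Thus $x^{(2)}=x^{(1)}K$ for a Kronecker product $K$, and the condition numbers satisfy $\kappa(Y_1^{1/2})\le\kappa(K)\le\kappa_1\kappa_2$. From $X_l=X_l^{(1)}Y_1^{1/2}$ it follows that

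$$\sigma_1/g\le\kappa(x)\le\kappa_1^2\kappa_2\le\big(n/(g_1g_2)\big)^{2q}.$$

Substitution in (3.1) gives $n^n\Psi\ge g^{nd}(\sigma_1/g)^{1/(2n)}$, which is the assertion. ∎

**Lemma 3.2.** *We have $\deg\mathcal V\ge(1-C_ne^{-c_nm/d^2})(nd)^D$.*

*Proof.* By Cauchy's formula, the polynomial ring in $x$ is the direct sum of irreducible $GL_m\times GL_q$-modules $F_\mu$, where $\mu$ has at most $q$ parts. The module $F_\mu$ is generated by a product of leading minors, with $\mu_i-\mu_{i+1}$ factors of order $i$. Hence every $f\in F_\mu$ satisfies

$$|f|\le C_f\prod_i\sigma_i^{\mu_i}\le C_f\,g^{q\mu_q}\sigma_1^{|\mu|-q\mu_q}.$$

Suppose that $|\mu|\le ndk$ and

$$q\mu_q\ge(1-\theta)|\mu|. \tag{3.2}$$

Then $|f|/\Psi^k$ is bounded by Lemma 3.1. Since $\Psi$ is the norm of the Plücker vector of $M(X)$, the polynomial $f$ extends to a section of $\mathcal O(k)$ on the normalization of $\mathcal V$.

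The space of these sections has dimension asymptotic to $\deg\mathcal V\cdot k^D/D!$. The space of all polynomials of degree at most $ndk$ has dimension asymptotic to $(ndk)^D/D!$. So $\deg\mathcal V/(nd)^D$ is at least the limiting proportion of the latter dimension contributed by the $\mu$ satisfying (3.2).

By Weyl's dimension formula, $\dim F_\mu$ is a polynomial in $\mu$ whose leading form is proportional to $\Delta(\mu)^2\prod\mu_i^{m-q}$. Condition (3.2) defines a cone, so its limiting proportion equals its probability under the density proportional to

$$\Delta(\mu)^2\prod_i\mu_i^{m-q}e^{-\mu_i}.$$

This is the law of the eigenvalues of $G^*G$, where $G$ is an $m\times q$ standard complex Gaussian matrix. Condition (3.2) holds when $\|G^*G/m-I\|\le\theta/2$. By Bernstein's inequality applied to the $q^2$ entries, this fails with probability at most $C_ne^{-c_nm/d^2}$. ∎

**Theorem 3.3.** *For all $m,n\ge1$ and $d\ge2$,*

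$$1-C_n\,m^{n^2/2}e^{-c_nm/d^2}\ \le\ \frac{N_d(m,n)}{d^{mn^2}}\ \le\ 1. \tag{3.3}$$

*In particular, $N_d(m,n)\sim d^{mn^2}$ as $m\to\infty$ with $n$ and $d$ fixed. On the other hand, for $m\ge2$,*

$$N_d(m,n)\le\binom{mn^2}{n^2-1}d^{(m-1)n^2+1}. \tag{3.4}$$

*Thus the ratio in (3.3) tends to zero as $d\to\infty$ with $m,n\ge2$ fixed.*

*Proof.* The upper bound in (3.3) is Bézout's. For the lower bound we may assume $m\ge n^2$, after enlarging $C_n$.

For a partition $\lambda$ of $D$ with at most $n$ parts, put $N_\lambda=\int_{\mathcal V}s_\lambda(\mathcal S^*)$. We claim that

$$N_\lambda\le d^Ds_\lambda(1^n). \tag{3.5}$$

Append zero rows to $M(X)$ until it has at least $D+n$ rows. A generic Schubert variety of class $s_\lambda(\mathcal S^*)$ meets $\mathbb C^D$ transversally in $N_\lambda$ points.

These points persist when $M$ is replaced by a nearby generic matrix of polynomials of degree at most $d$, and the Schubert variety by a nearby generic translate. Loss of rank has codimension greater than $D$. So the new matrix defines a morphism on $\mathbb P^D$, under which $\mathcal S^*$ pulls back to $\mathcal O(d)^{\oplus n}$. Theorem 2.2 now gives (3.5).

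Let $f^\lambda$ be the number of standard tableaux of shape $\lambda$. The identity $s_1^D=\sum f^\lambda s_\lambda$ gives

$$(nd)^D-\deg\mathcal V=\sum_\lambda f^\lambda\big(d^Ds_\lambda(1^n)-N_\lambda\big).$$

Every term is nonnegative by (3.5). The term with $\lambda=((mn)^n)$ equals $f^\lambda(d^D-N_d(m,n))$. For this $\lambda$, the hook formula and Stirling's formula give

$$f^\lambda=D!\prod_{k=0}^{n-1}\frac{k!}{(mn+k)!}\ge c_n\,n^Dm^{-n^2/2}.$$

Together with Lemma 3.2, this proves (3.3).

For (3.4), consider the equations $\sum_wA_{i,w}Uw(X)=0$ in $X\in\mathbb C^D$ and $[U]\in\mathbb P^{n^2-1}$. For invertible $U$, they say that $UXU^{-1}$ solves (1.1). Since $m\ge2$, Lemma 2.4(2) shows that each solution of a generic system commutes only with scalars. Its conjugation orbit therefore has dimension $n^2-1$.

Restrict $X$ to a generic affine subspace of codimension $n^2-1$. Each solution of (1.1) then gives at least one isolated solution $(X,[U])$ of $D$ equations of bidegree $(d,1)$, and distinct solutions give distinct pairs. The bihomogeneous Bézout bound yields (3.4). ∎

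## 4. Two coupled quadratic equations

We now take $\mathcal W=\{1,X,Y,X^2,Y^2\}$, the set of monomials occurring in (1.2). Define

$$I(p,n)=\sum_{\lambda,\mu\subset(n^p)}\ \sum_{\ell(\nu)\le p}(c^\nu_{\lambda\mu})^2,\qquad I(0,n)=1.$$

For $h\in U(p)$, put

$$\chi(h)=s_{(n^p)}(h\oplus h)=(\det h)^n\sum_{\lambda\subset(n^p)}|s_\lambda(h)|^2.$$

Integration over $\operatorname{Gr}(p,p+2n)$ extracts the multiplicity of $\det^{2n}$. Hence orthogonality of characters gives

$$I(p,n)=\int_{U(p)}|\chi|^2\,dh=\int_{\operatorname{Gr}(p,p+2n)}s_{(n^p)}(\mathcal S^*\oplus\mathcal S^*)^2. \tag{4.1}$$

By Porteous' formula [11, §14.4], this number counts the points where two bundle maps $\mathcal S\oplus\mathcal S\to\mathbb C^{n+p}$ both have rank at most $p$, provided that locus is finite and reduced. It is one of the quiver counts of [7, 8].

Let $\mathcal R$ be the scheme of tuples $(U,X,Y,\hat X,\hat Y)\in M_n^5$ for which both matrices

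$$H_X=\begin{pmatrix}U&X\\X&\hat X\end{pmatrix},\qquad H_Y=\begin{pmatrix}U&Y\\Y&\hat Y\end{pmatrix}$$

have rank at most $n$. For $U=I$, this means $\hat X=X^2$ and $\hat Y=Y^2$.

**Lemma 4.1.** *The scheme $\mathcal R$ has pure codimension $2n^2$ and is generically reduced. At a general point of each component, $K=\ker U$ is the direct sum of $K_X=K\cap\ker X$ and $K_Y=K\cap\ker Y$, and*

$$\hat XK_X\subset XK,\qquad\hat YK_Y\subset YK. \tag{4.2}$$

*Proof.* Every component has codimension at most $2n^2$. The matrices $U$ of corank $s$ have codimension $s^2$. By left and right multiplication, we may fix $U=\operatorname{diag}(I_p,0)$ with $p=n-s$.

Partition $X$ accordingly. Let $a,b,e$ be the ranks of its second block row $X_{2\bullet}$, its second block column $X_{\bullet2}$, and $X_{22}$. Block elimination gives

$$\operatorname{rank}H_X=p+a+b+\operatorname{rank}\Theta,$$

where $\Theta:\ker X_{2\bullet}\to\operatorname{coker}X_{\bullet2}$ is induced by $\hat X-X_{\bullet1}X_{1\bullet}$. Hence the pairs $(X,\hat X)$ with these ranks and with $\operatorname{rank}H_X\le n$, if there are any, have codimension

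$$\begin{aligned}&(s-e)^2+(s-a)(p-a+e)+(s-b)(p-b+e)+(p+a)(p+b)\\&\qquad=n^2-\tfrac12s^2+\tfrac12\big[(s-a-b)^2+(a-e)^2+(b-e)^2\big].\end{aligned}$$

The same formula holds for $(Y,\hat Y)$. The total codimension is therefore at least $2n^2$, with equality exactly when $s=2r$ and all six ranks equal $r$.

For each $r$, this stratum is irreducible, since after choosing $U,X_{22},Y_{22}$ the remaining conditions are successively linear or affine. On it, $\dim K_X=\dim K_Y=r$, and the vanishing of the two maps $\Theta$ gives (4.2).

It remains to find a point of the stratum at which $K_X\cap K_Y=0$ and the two rank conditions have independent differentials. Take the direct sum of $(I_p,0,0,0,0)$ and the following tuple with $r\times r$ blocks:

$$U=0,\quad X=\begin{pmatrix}I&0\\0&0\end{pmatrix},\quad Y=\begin{pmatrix}0&0\\0&I\end{pmatrix},\quad\hat X=\begin{pmatrix}0&I\\I&0\end{pmatrix},\quad\hat Y=\begin{pmatrix}0&2I\\I&0\end{pmatrix}.$$

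Here $K_X\cap K_Y=0$, and $H_X,H_Y$ have rank exactly $n$. A dependence among the differentials is a pair

$$\Lambda=\begin{pmatrix}Q&F\\-F&0\end{pmatrix},\qquad\Lambda'=\begin{pmatrix}Q&F'\\-F'&0\end{pmatrix},$$

annihilated on both sides by $H_X$ and $H_Y$, respectively. The conditions on $\Lambda$ are

$$UF=FU=XF=FX=UQ=QU=0,\qquad XQ=\hat XF,\qquad QX=-F\hat X,$$

and those on $\Lambda'$ are analogous. Thus $Q,F,F'$ are supported on the summand of size $2r$. There $F=\operatorname{diag}(0,f)$, $F'=\operatorname{diag}(f',0)$, and

$$Q_{11}=Q_{22}=0,\qquad Q_{12}=f=-2f',\qquad Q_{21}=-f=f'.$$

Hence $\Lambda=\Lambda'=0$. ∎

**Theorem 4.2.** *For every $n\ge1$,*

$$L(n)=\sum_{r=0}^{\lfloor n/2\rfloor}(-1)^r\binom nr I(n-2r,n).$$

*Proof.* A generic system can be written as

$$X^2=bX+aY+c,\qquad Y^2=a'X+b'Y+c',$$

where the matrices $a,a'$ are invertible and $aa'$ has distinct eigenvalues. The kernel of the coefficient matrix is

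$$W=\{(u,\ x,\ y,\ bx+ay+cu,\ a'x+b'y+c'u)\}\subset\mathbb C^{5n}.$$

We use $(u,x,y)$ as coordinates on $W$.

Let $\mathcal A\subset\operatorname{Gr}(n,W)$ be the scheme of column spaces of tuples in $\mathcal R$. By Theorem 2.2, it is finite and reduced, and its points have the properties in Lemma 4.1. The solutions of the system are the $S\in\mathcal A$ with $S\cap\{u=0\}=0$.

For every $S\in\mathcal A$, Lemma 4.1 gives subspaces $V,V'\subset\mathbb C^n$ with

$$S\cap\{u=0\}=0\oplus V\oplus V',\qquad aV'\subset V,\qquad a'V\subset V'.$$

Let $v_1,\dots,v_n$ be the eigenvectors of $aa'$, and let $K_i$ be the plane spanned by $(0,v_i,0)$ and $(0,0,a'v_i)$. Then $S\cap\{u=0\}$ is a sum of some of the $K_i$. Thus $L(n)$ counts the $S\in\mathcal A$ that contain no $K_i$.

Let $K=0\oplus V\oplus V'$ be a sum of $r\le n/2$ of these planes, and put $p=n-2r$. View $H_X$ as a linear map $W\oplus W\to\mathbb C^{2n}$. It sends $K\oplus K$ onto

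$$\{(x,\ bx+x'):x,x'\in V\},$$

which has dimension $2r$. The image under $H_Y$ has the same dimension.

For $S\supset K$, the rank conditions therefore say that two induced maps $(S/K)^2\to\mathbb C^{n+p}$ have rank at most $p$. The cokernels are unchanged, so the scheme structures agree. This locus in $\operatorname{Gr}(p,p+2n)$ is a subscheme of $\mathcal A$, hence is finite and reduced. By (4.1), it has $I(p,n)$ points. Inclusion–exclusion completes the proof. ∎

**Theorem 4.3.** *There is an absolute constant $c>0$ such that, for all $n\ge1$ and $m\ge2$,*

$$e^{cn^2}\le E(n)\le L(n)\le4^{n^2},\qquad e^{cmn^2}\le N_2(m,n)\le2^{mn^2}.$$

*Proof.* The upper bounds follow from Lemma 2.4(1) and Bézout's theorem. For the lower bounds, we first show that

$$L(3k)\ge I(k,k),\qquad E(n)\ge L(k)\quad\text{for }n\ge2k. \tag{4.3}$$

Take generic $p_1,q_1,p_2,q_2\in\mathbb C^{2k\times3k}$ and consider

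$$p_1SX=q_1S,\qquad p_2SY=q_2S,\qquad S=\begin{pmatrix}I_k\\S_0\end{pmatrix},\quad X,Y\in M_k. \tag{4.4}$$

The coefficients form a generic section of a globally generated bundle on $\operatorname{Gr}(k,3k)$. So the locus where both maps $(p_i,q_i):\mathcal S\oplus\mathcal S\to\mathbb C^{2k}$ have rank at most $k$ is finite and reduced. It lies in the displayed chart, and $p_1,p_2$ are injective on $\mathcal S$ there. By (4.1), system (4.4) has $I(k,k)$ nonsingular solutions.

Put $P=\operatorname{diag}(I_k,0_{2k})$ and $Q=I-P$. The equations

$$p_1(P+Q\mathbf X)\mathbf X=q_1(P+Q\mathbf X),\qquad p_2(P+Q\mathbf Y)\mathbf Y=q_2(P+Q\mathbf Y),\qquad Q\mathbf X=Q\mathbf Y$$

have $6k$ nontrivial rows, and form a system of the type counted by $L(3k)$. Each solution of (4.4) gives the solution

$$\mathbf X=\begin{pmatrix}X&0\\S_0&0\end{pmatrix},\qquad\mathbf Y=\begin{pmatrix}Y&0\\S_0&0\end{pmatrix}.$$

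In a null vector of the Jacobian, the columns of a given index greater than $k$ have the form $\binom\xi s$ and $\binom\eta s$, with

$$p_1S\xi=q_1\tbinom0s,\qquad p_2S\eta=q_2\tbinom0s.$$

Lemma 2.4(2), applied to (4.4), shows that $\xi,\eta,s$ vanish. The first $k$ columns then vanish because the solution of (4.4) is nonsingular. This proves the first inequality in (4.3).

For the second, write a generic system counted by $L(k)$ as $Y=aX^2+bX+c$, $X=a'Y^2+b'Y+c'$. Then

$$\mathbf X=\begin{pmatrix}X&0\\I&0\end{pmatrix},\quad\mathbf Y=\begin{pmatrix}Y&0\\I&0\end{pmatrix}\quad\text{satisfy}\quad\mathbf Y=\begin{pmatrix}a&b\\0&0\end{pmatrix}\mathbf X^2+\begin{pmatrix}c&0\\I&0\end{pmatrix}$$

and the symmetric equation. After padding with zeros, this is a system (1.2) of size $n$.

A null vector of its Jacobian is supported on the first $k$ rows. Its columns $\xi,\eta$ of a given index greater than $k$ satisfy $\eta=(aX+b)\xi$ and $\xi=(a'Y+b')\eta$. They vanish by Lemma 2.4(2), and the first $k$ columns vanish as before. This proves (4.3).

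Let $B(k,k,l)=\sum_{\nu\subset(l^k)}s_\nu(1^k)^2$ be the number of plane partitions in a $k\times k\times l$ box. For $p=n=k$, write $\chi=\sum m_\nu s_\nu$. Then every $\nu$ lies in $((2k)^k)$, and

$$\chi(I)=B(k,k,k),\qquad I(k,k)=\sum m_\nu^2.$$

The Cauchy–Schwarz inequality and MacMahon's formula $B(k,k,l)=\prod_{i,j\le k}\frac{l+i+j-1}{i+j-1}$ give

$$I(k,k)\ge\frac{B(k,k,k)^2}{B(k,k,2k)}=\Big(\frac{3^{18}}{2^{28}}+o(1)\Big)^{k^2}.$$

Since $3^{18}>2^{28}$, taking $k=\lfloor n/6\rfloor$ and using (4.3) proves the bound on $E(n)$ for large $n$. For small $n$, the case $B_1=B_2=0$ gives $E(n)\ge4^n$.

Finally, independent copies of (1.2), together with $X_m=0$ when $m$ is odd, give $N_2(m,n)\ge E(n)^{\lfloor m/2\rfloor}$. ∎

**Corollary 4.4.** *For every $n$, there are rational coefficients satisfying the hypotheses of [16, Theorem 2.3] for which the entries of the minimal positive solution of (1.2) generate a number field of degree $E(n)\ge e^{cn^2}$.*

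*Proof.* The pairs (system, solution) form an affine space over $\mathbb Q$, whose function field has degree $E(n)$ over the field of the coefficients. By Hilbert's irreducibility theorem, every solution has degree $E(n)$ for a set of rational coefficients that is dense in the real topology.

The hypotheses in [16] hold on a nonempty open set. For instance, take $A_i,C_i$ small and positive, and $B_i$ close to $-I$ with positive off-diagonal entries. ∎

## 5. Numerical examples

The values below are exact evaluations of the formulas.

**Example 5.1.** For $n=1$, Theorem 2.6 gives $2^m$. For $n=2$, let $p,q,r,s$ be the sums over $l$ of $\xi_{l,11},\xi_{l,12},\xi_{l,21},\xi_{l,22}$. By (2.5),

$$J(t)=\frac1{(m-1)!^4}\int(t_1-t_2+2q-2r)(pqrs)^{m-1}\,dp\,dq\,dr\,ds,$$

taken over the nonnegative $p,q,r,s$ with

$$p+q+r+s\le2t_1+2t_2,\qquad p\le2t_1+q-r,\qquad s\le2t_2+r-q,$$
$$r\le t_1+\min(q,t_2),\qquad q\le t_2+\min(r,t_1).$$

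Integration gives the following table. Its first entry is the classical number $\binom42$.

| $m$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $N_2(m,2)$ | 6 | 72 | 1452 | 30944 |
| Bézout bound | 16 | 256 | 4096 | 65536 |

**Example 5.2.** We have $I(1,n)=(n+1)^2$. The irreducible constituents of $\chi$ have multiplicities $6,3,1$ for $p=n=2$, and $20,20,12,4,4,4,2,2$ for $p=n=3$. Hence $I(2,2)=46$ and $I(3,3)=1000$. Theorem 4.2 gives

$$L(1)=4,\qquad L(2)=46-2=44,\qquad L(3)=1000-3\cdot16=952.$$

## 6. Conclusion

We have extended the count $\binom{2n}n$ for the quadratic matrix equation to generic quadratic systems (1.1) in any number of unknowns. For fixed $n$ and fixed degree $d\ge2$, generic systems with all monomials attain the Bézout bound asymptotically as the number of unknowns grows. The coupling in (1.2) already raises the number of solutions, and the possible algebraic degree of the minimal positive solution, to $\exp(\Theta(n^2))$. Exact formulas for $N_d(m,n)$ with $d\ge3$, and for $E(n)$ itself, remain open.
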